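# Patient Choice Without Penalties: Tight Bounds for Kidney Offers at the Top of the Waiting List

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the kidney allocation model of Su and Zenios (2005), partition policies are asymptotically optimal when patients must accept every offer. We ask what the best policy achieves when patients may refuse. Each kidney is offered at most once, to one of the $L$ longest-waiting candidates of some type, and a refusal is treated as though no kidney had arrived. Candidates discount by $\delta$ per period, and the planner maximizes long-run average reward. Let $H=\delta/(1-\delta)$. We prove that, as $H\to\infty$, the best history-dependent policy retains a worst-case fraction $(1+o(1))\min\{1,\,L\ln\ln H/\ln H\}$ of the first-best reward. The case $L=1$ is the original model without penalties, where partition policies can retain only $O(H^{-1/2})$. If positive rewards lie within a factor of two, then $\log_2H+3$ positions recover the first best exactly, and this is tight up to $O(\log\log H)$ positions. The policies that achieve these bounds lower a candidate's offers as she waits.

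*Subject classifications:* kidney allocation: patient choice; assignment models: dynamic, incentive compatible.

## 1. Introduction

A transplant candidate who expects a better kidney has reason to decline the present one, and a declined kidney may be lost. Su and Zenios (2005) introduce this conflict into the sequential assignment model of Derman et al. (1972). They first show that, without choice, a *partition policy* is asymptotically optimal. Such a policy reserves a fixed domain of kidneys for each candidate type. They then restrict the domains until no offer is declined, and call the best such partition the second-best policy.

Their second step retains the policy class found in the first. Is that class still the right one when patients can refuse? If it is not, how much does the right to refuse really cost? We answer both questions for systems that do not penalize refusals. We also let the planner choose among the first $L$ candidates of each type. This addresses a question raised in §4 of their paper: how far down the list must the planner reach to place the kidneys that would otherwise be discarded?

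Let $H=\delta/(1-\delta)$ measure the candidates' patience. Each kidney is offered at most once, and all rewards below are long-run averages. We obtain three results.

First, partition policies can be far from optimal. When rewards have a bounded density, they earn $O(H^{-1/2})$. When rewards are uniform on a domain, a policy that gradually lowers its offers to the head of the line keeps a quarter of that domain's reward for every $H$.

Second, over all reward functions and kidney distributions, the best policy keeps a worst-case fraction

$$(1+o(1))\min\left\{1,\ L\,\frac{\ln\ln H}{\ln H}\right\}$$

of the first best as $H\to\infty$. The upper bound covers all history-dependent policies with public randomization.

Third, when positive rewards lie within a factor of two, removing the loss entirely requires $\log_2H-O(\log\log H)$ positions in the worst case, and $\log_2H+3$ suffice. A fixed rule does this. It gives the poorest kidneys to the longest-waiting candidate and the best to the most recent entrant among those considered.

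Several earlier ideas bear on these results. Hassin (1985) shows that last-come-first-served priority corrects queueing externalities, and Su and Zenios (2004) apply this to kidneys. Our policies use reversed seniority within a short initial segment of the list. Offers that decline over time recall the benefit schedules of Shavell and Weiss (1979). Bloch and Cantala (2017), Schummer (2021), and Leshno (2022) study how priority and deferral rules affect welfare in waiting lists. Su and Zenios (2006) study private types, and Agarwal et al. (2021) evaluate alternative designs empirically. Castro et al. (2021) obtain first-best throughput without penalties in a nonatomic queue with waiting costs. They send poor jobs down the queue, to a depth inversely proportional to the waiting cost.

The closest approximation result that we know is for delegated online search. Braun et al. (2022) obtain a tight ratio of order $\log\log\alpha/\log\alpha$ for a single delegated selection, where $\alpha$ is the ratio of the agent's largest and smallest utilities. Our hard instance shares their use of geometrically spaced values. In our instance, however, all transplant rewards are nearly equal and are common to candidate and planner. The loss comes from the time that each candidate spends at the top of the list.

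Section 2 states the model. Section 3 introduces ladder policies, and §4 gives the main results. Sections 5–7 discuss implications and limitations. Proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Basic Model

There are $n$ periods and $m$ candidate types. The list of type $i$ begins with $\lfloor p_in\rfloor$ candidates, ordered by waiting time, where $\sum_ip_i=1$. Candidates keep their order and leave only by transplantation. The kidney types $X_1,\dots,X_n$ are i.i.d., and giving kidney $x$ to type $i$ yields a reward $R_i(x)\in[0,B]$. As in the original model, a shortage is represented by a *phantom* kidney $\varnothing$, which has zero reward and is never offered.

Each kidney comes with an independent public lottery number, and one further number is drawn at the start. A *domain* is a set of pairs consisting of a kidney type and a lottery number, so it can be divided in any proportion. Write $E[R;A]$ for $E[R(X)1_A]$. The first-best reward is

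$$W^*=\sup\Big\{\sum_iE[R_i;A_i]:\ A_1,\dots,A_m\text{ disjoint},\ P(A_i)\le p_i\Big\}.$$

No policy earns more than $W^*$ per period, because averaging its assignments over time and histories gives feasible domains.

A policy observes the public *record* $h_{t-1}$ of past kidneys and lottery numbers, together with the current kidney and number. It either discards the kidney or offers it to one candidate. It has **depth $L$** if that candidate is always among the first $L$ remaining on her list. A declined kidney is discarded and is entered in the record as a phantom, with a fresh lottery number. This is the meaning of "no penalty": a candidate who refuses is left exactly where she would be had no kidney arrived.

Candidates discount by $\delta\in(0,1)$ and receive zero if never transplanted. Put

$$\rho=(1-\delta)/\delta,\qquad H=1/\rho,\qquad \Lambda=\ln H.$$

Let $U(h_t)$ be a candidate's expected discounted reward at the end of period $t$ when all offers are accepted, with $U(h_n)=0$. Her *outcome* $Z$ in period $t$ is her reward if she is transplanted then, and is $U(h_t)$ otherwise. Thus

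$$(1+\rho)\,U(h_{t-1})=E[Z\mid h_{t-1}].\tag{1}$$

A policy is *incentive compatible* if, after every record, every offer satisfies

$$R_i(X_t)\ \ge\ u:=E[U(h_t)\mid h_{t-1},\,X_t=\varnothing].\tag{2}$$

By the one-step deviation principle, accepting all offers is then an equilibrium. Nothing is lost by excluding refusals from equilibria that depend on the record. The planner could instead discard the kidney and proceed as after a phantom.

Let $W_L$ be the upper limit, as $n\to\infty$, of the largest expected undiscounted reward per period among incentive compatible policies of depth $L$. Our main object is

$$\mathcal E_L(H)=\inf W_L/W^*,$$

where the infimum is over all $m$, proportions, kidney distributions, and bounded rewards with $W^*>0$.

### 2.2. Partition Policies

A partition policy offers every kidney in $A_i$ to the head of list $i$, so it has depth one. Without penalties ($K=1$ in their notation), condition (9) of Su and Zenios (2005) rearranges to

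$$E[R_i-v;A_i]\le\rho v,\qquad v=\inf_{A_i}R_i.\tag{3}$$

The expected surplus over the worst offer must be covered by impatience alone.

**Proposition 1.** *Suppose that the law of $R_i(X)$ on $(0,B]$ has density at most $f$. Under (3), type $i$ receives at most $B\sqrt{2fB/H}$ per period.*

This is consistent with the good performance of partitions in their numerical study. There the reward counts tissue matches, and a large domain can have constant reward.

## 3. Ladder Policies

### 3.1. The Ladder Condition

The prospect of being moved to a poorer domain can also offset surplus. Fix a type and its domain $A$, and omit the index $i$.

**Definition 1.** A *ladder* consists of disjoint bands $D_1,\dots,D_J\subseteq A$ and floors $0=v_0\le v_1\le\dots\le v_J$ such that $R\ge v_j$ on $D_j$ and

$$E[R-v_j;D_j]\ \le\ \rho v_j+G_{j-1}(v_j-v_{j-1}),\qquad j=1,\dots,J.\tag{4}$$

Here $G_j=P(D_1\cup\dots\cup D_j)$ and $G_0=0$.

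For $J=1$, this is condition (3).

### 3.2. Operating a Ladder at Any Depth

Place $J$ tokens on rungs $1,\dots,J$ in uniformly random order. The first $\min(L,J)$ candidates each hold one token, and the other tokens are blank. When a kidney in $D_j$ arrives, the *ladder policy* acts as follows.

1. It offers the kidney to the holder of the token on rung $j$, or discards it if that token is blank.
2. It moves that token to rung $J$ and moves the tokens on rungs $j+1,\dots,J$ down one rung.
3. If the holder was transplanted, it passes her token to the first candidate on the list who has none. The token becomes blank if there is no such candidate.

Nothing moves after any other kidney, a phantom, or a refusal.

**Proposition 2.** *The ladder policy has depth at most $L$ and is incentive compatible. If $P(A)\le p_i$, its long-run reward per period is*

$$\min\{1,L/J\}\;E[R;D_1\cup\dots\cup D_J].$$

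Ladders for different types operate on disjoint domains and do not interact. The design problem is therefore to cover a domain with few bands.

## 4. The Price of Patient Choice

**Theorem 1.** *As $H\to\infty$, uniformly in $L\ge1$,*

$$\mathcal E_L(H)=(1+o(1))\min\left\{1,\ L\,\frac{\ln\ln H}{\ln H}\right\}.$$

*Ladder policies guarantee this fraction to each type separately, relative to any feasible domains. The upper bound holds already with one type and all positive rewards in $[1,2]$.*

For the guarantee, we regard the right side of (4) as a budget. We build a ladder in which nearly every band multiplies this budget by $\Lambda^{1-o(1)}$. About $\Lambda/\ln\Lambda$ bands then cover almost all of the reward. For the upper bound, we construct about $\Lambda/\ln\Lambda$ equally likely kidney types. A concave potential shows that a candidate can essentially be offered only one of them at a time.

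Using every kidney is more demanding.

**Theorem 2.** *(a) Suppose that $H\ge1$, that all positive rewards lie in $[a,B]$ with $a>0$, and that $L\ge2+\log_2(HB/a)$. Then $W_L=W^*$. Any feasible domains can be implemented by a fixed assignment of bands to positions on the lists.*

*(b) For all sufficiently large $H$, there is an instance with one type and positive rewards in $[1,2]$ in which $W_L<W^*$ whenever*

$$L\le\log_2H-4\log_2\log_2H-6.$$

The hard instance for Theorem 1 has reward differences on many scales. For regular distributions, depth one does much better.

**Proposition 3.** *Suppose that, on a feasible domain $A_i$, the law of $R_i$ is supported on an interval and has density between $f_->0$ and $f_+$ there. An incentive compatible policy of depth one, independent of $\delta$, gives type $i$ at least $\frac{f_-}{4f_+}E[R_i;A_i]$ per period in the long run.*

### Illustrative Example

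Take one type, rewards uniform on $[1,2]$, and no phantoms. Let $1-\delta=5\times10^{-4}$, the value stated in §6 of Su and Zenios (2005), so that $H=1999$.

| Policy | Depth | Share of first best |
|---|---|---|
| Second-best partition, no penalty | 1 | Below 6% |
| Policy of Proposition 3 | 1 | At least 25% |
| Ladder policy | 6 | 100% |

The first row follows from Proposition 1. For the last, cut $[1,2]$ at $1+2^{-5},1+2^{-4},\dots,1+2^{-1}$. The first band has surplus $1/2048<\rho$. Every later band, of width $w$, has surplus $w^2/2$, with $G_{j-1}=w$ and $v_j-v_{j-1}\ge w/2$. Hence (4) holds.

By comparison, using every kidney under their condition (9) requires $\delta^K\le2/3$. A candidate who refused would have to be sent to position 811.

## 5. Implications

Low variability in the offers is one way to secure acceptance, but it is not necessary. A ladder can admit a wide band because its holder may move down when a poorer kidney arrives. That risk is the same whether or not she has ever declined an offer.

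The results also indicate where poor kidneys should go. In the policy of Theorem 2(a), the $j$th candidate in line receives the $j$th poorest band. A candidate enters on the top rung and descends until she is transplanted. Apart from the initial occupants and end-of-horizon effects, all candidates of a type enter with the same prospects.

Finally, in the worst case, each additional position recovers about the same share of the first best, $\ln\ln H/\ln H$, until almost nothing is lost. Eliminating the remaining loss multiplies the required depth by a factor of order $\ln\ln H$.

## 6. Extensions and Limitations

The analysis retains the assumptions of known, common rewards within a type and one offer per kidney. With repeated offers, the identity of the eventual recipient can reveal a refusal, and our upper bounds need not apply. They also do not cover planners who remove candidates from the list or conceal their lotteries.

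We let $n\to\infty$ before $H\to\infty$. The error term in Theorem 1 decays slowly, so the formula should not be read as a numerical estimate for realistic $H$. For a given instance, condition (4) can be checked directly. We do not determine the optimal policy for every individual instance.

## 7. Concluding Remarks

Patient choice changes the form that a good policy takes. With single offers to the head of the line and no penalties, the worst-case price of choice is a factor asymptotic to $\ln H/\ln\ln H$. Fixed partitions can lose a factor of order $\sqrt H$. When positive rewards have a bounded ratio, access to logarithmically many candidates of each type removes the loss.

## Appendix. Main Proofs

**Proof of Proposition 1.** If $v=0$, condition (3) forces zero reward. Otherwise, the density bound gives $E[R_i-v;A_i]\ge P(A_i)^2/(2f)$. Thus $P(A_i)\le\sqrt{2f\rho B}$, and each transplant yields at most $B$. □

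**Proof of Proposition 2.** The token holders are always the first candidates on the list. We show by backward induction that the holder on rung $j$ has value at most $v_j$. This is true at the horizon. In any earlier period, she is transplanted on $D_j$, moves down with probability $G_{j-1}$, and otherwise stays. By (1) and (4),

$$(1+\rho)U\le v_j+E[R-v_j;D_j]-G_{j-1}(v_j-v_{j-1})\le(1+\rho)v_j.$$

A phantom leaves her on rung $j$. Hence $u\le v_j\le R$ for each of her offers, which is (2).

Suppose first that the list is infinite. Each kidney applies a permutation of the rungs that does not depend on the current arrangement. The arrangement therefore remains uniform and independent of the next kidney. Each rung carries a nonblank token with probability $\min\{1,L/J\}$, which gives the stated reward.

The finite list behaves identically until $\lfloor p_in\rfloor-L$ transplants have occurred. The number of arrivals in $A$ is binomial with mean at most $p_in$. At most $L+1+\sqrt n$ transplants are therefore lost in expectation. □

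### Proof of Theorem 1

**Preliminaries.** Rank the kidneys in a domain of probability $\pi$ by reward, breaking ties by lottery. This identifies the domain with $[0,\pi)$ under Lebesgue measure. The reward becomes a nondecreasing, right-continuous function $Q$.

**The Guarantee.** By Proposition 2, it suffices to apply the following lemma to each type's domain.

**Lemma 1.** *Let $\epsilon=1/\ln\Lambda$. For all sufficiently large $H$, every domain with $\mu=E[R;A]>0$ contains a ladder that covers reward at least $(1-2\epsilon)\mu$ with $J\le(1+o(1))\Lambda/\ln\Lambda$ bands. Both the threshold on $H$ and the $o(1)$ term are independent of the domain and its rewards.*

*Proof.* Delete the kidneys with $R<\epsilon\mu$, losing at most $\epsilon\mu$. Represent the remainder by $Q\ge\epsilon\mu$ on $[0,\pi)$. Set

$$M=\frac{\Lambda}{(\ln\Lambda)^3},\qquad N=\left\lceil\frac{\ln(H/\epsilon)}{\ln M}\right\rceil,\qquad \nu=\frac{\epsilon\pi}{\Lambda},\qquad \gamma=\frac{\nu}{M^2}.$$

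Take $H$ large enough that $M>1$, $\epsilon<1$, and $2N+2\le\Lambda$.

We add bands from left to right, keeping a cursor $z$ at or beyond the end of the last band. Let $G$ be the mass covered so far and $v$ the last floor. Initially $z=G=v=0$. Define the budget

$$S=\rho Q(z)+G\,(Q(z)-v).$$

For $x\ge z$, let $\sigma(x)$ be the largest $y\le\pi$ with $\int_x^y(Q-Q(x))\le S$. Since $Q(x)\ge Q(z)$, the interval $[x,\sigma(x))$, with floor $Q(x)$, satisfies (4) as the next band. If $\sigma(x)<\pi$, the integral equals $S$, so

$$(\sigma(x)-x)\,\big(Q(\sigma(x))-Q(x)\big)\ge S.\tag{5}$$

Suppose that we add this band and move the cursor to $z'\in[\sigma(x),\pi)$. The new mass and budget satisfy

$$G'=G+\sigma(x)-x,\qquad S'\ge G'\,\big(Q(z')-Q(x)\big).\tag{6}$$

In particular, $S'\ge S$.

Call a step *multiplying* if $S'\ge MS$. The initial budget is at least $\rho\epsilon\mu$. Once $S\ge\mu$, we have $\sigma(z)=\pi$, and the next band will end the construction. There are thus at most $N$ multiplying steps.

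*Step 1: obtain a band of mass at least $\gamma$.* From the current cursor, form successive pieces with endpoints $z_0=z$ and $z_{k+1}=\sigma(z_k)$, all using the current budget. Let $q_0,\dots,q_r$ be the lengths of the pieces that start before $z+\nu$. By (5), there are finitely many. If some piece has length at least $\gamma$, add it as a band, move the cursor to its end, and go to Step 2.

Otherwise, $z+\nu\le z_{r+1}<z+2\nu\le\pi$; the last inequality is verified below. Put $T_k=\sum_{l=k}^r1/q_l$. We claim that $q_kT_k\ge M$ for some $k$. If not, then $T_{k+1}<(1-1/M)T_k$ for all $k<r$. Since $T_r>1/\gamma$, this gives

$$q_k<M/T_k\le M(1-1/M)^{r-k}\gamma.$$

Summing yields $\sum_kq_k<M^2\gamma=\nu$, a contradiction.

Add a piece $k$ with $q_kT_k\ge M$ as a band, and move the cursor to $z_{r+1}$. By (5) and (6),

$$S'\ge q_k\big(Q(z_{r+1})-Q(z_k)\big)\ge q_kST_k\ge MS.$$

Now repeat Step 1.

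Each repetition is multiplying and advances the cursor by less than $2\nu$. Hence $z+2\nu\le(2N+2)\nu\le\epsilon\pi$ at the start of every repetition. All skipped kidneys lie in $[0,\epsilon\pi)$. Because $Q$ is nondecreasing, they carry reward at most $\epsilon\mu$.

*Step 2: cover the rest.* Repeatedly add $[z,\sigma(z))$ and move the cursor to its end, stopping at $\pi$. For a nonfinal band of length $q$, (5) and (6) give $S'\ge SG'/q$. If this step is not multiplying, then $q>G'/M$, so $\ln G'-\ln G>1/M$. Since $\gamma\le G\le\pi$, this occurs at most $M\ln(\pi/\gamma)$ times.

Altogether,

$$J\le N+M\ln(\Lambda M^2/\epsilon)+2=(1+o(1))\Lambda/\ln\Lambda.\qquad\square$$

**The Upper Bound.** Since $W_L\le W^*$, the next lemma completes the proof.

**Lemma 2.** *For all sufficiently large $H$, there is a one-type instance with positive rewards in $[1,2]$ such that $W_L/W^*\le(1+o(1))L\ln\Lambda/\Lambda$, uniformly in $L$.*

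*Proof.* Set

$$M=\Lambda\ln\Lambda,\qquad k=\lfloor\Lambda/\ln M\rfloor-2,\qquad q=\frac1{kM}.$$

Kidney $j=1,\dots,k$ has probability $q$ and reward $1+e_j$, where $e_j=M^{j-k-1}$. The phantom has probability $1-1/M$. For large $H$,

$$W^*\ge kq,\qquad \rho M^k\le M^{-2},\qquad q\ge M^{-2}.$$

Fix an incentive compatible policy of depth $L$, and let $N$ be its expected number of transplants. Call a candidate *active* while she is among the first $L$.

*Step 1: a potential bound.* Define

$$\psi(s)=\begin{cases}\ln\big((s-1)/e_1\big),&s\ge1+e_1,\\ (s-1)/e_1-1,&s\le1+e_1.\end{cases}$$

This function is concave and differentiable, with slope between $0$ and $M^k$. It is at most $\Lambda$ at every possible value and is nonnegative at every transplant reward. Also, $\psi(0)\ge-2M^k$. Write

$$\Delta(s\mid w)=\psi(w)+\psi'(w)(s-w)-\psi(s)\ge0.$$

For an active candidate in period $t$, let $w=E[Z\mid h_{t-1}]$. By (1), $w=(1+\rho)U(h_{t-1})$, so

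$$E[\Delta(Z\mid w)\mid h_{t-1}]=\psi(w)-E[\psi(Z)\mid h_{t-1}]\le\psi(U(h_{t-1}))-E[\psi(Z)\mid h_{t-1}]+2\rho M^k.$$

Let $\Gamma$ be the expected sum of $\Delta(Z\mid w)$ over all periods and active candidates. For each candidate, the $\psi$ terms telescope from her activation to her transplant or to the horizon. In expectation, at most $N+L$ candidates become active. At most $L$ of them finish without a transplant. Hence

$$\Gamma\le\Lambda(N+L)+2LM^k+2\rho M^kLn.\tag{7}$$

*Step 2: counting transplants.* For an active candidate and a period, put $\zeta=\max\{w-1,e_1\}$. Call kidney $j$ *high* if $e_j\ge M\zeta/2$, *low* if $e_j\le\zeta/2$, and *middle* otherwise.

At most one kidney type is middle. The expected number of middle transplants is therefore at most $qLn$.

A high transplant has $\Delta=r-1-\ln r\ge M/4$, where $r=e_j/\zeta\ge M/2$. The expected number of high transplants is at most $4\Gamma/M$.

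Suppose that a low kidney can be offered to the candidate. Then $\zeta\ge2e_1$, so $w=1+\zeta$. Condition (2) gives $u\le1+\zeta/2$. The function $\Delta(\cdot\mid w)$ is convex and is nonincreasing to the left of $w$. Therefore

$$E[\Delta(Z\mid w)\mid h_{t-1},X_t=\varnothing]\ge\Delta(u\mid w)\ge\Delta(1+\zeta/2\mid w)=\ln2-\tfrac12.$$

Her expected contribution to $\Gamma$ in this period is thus at least $(1-1/M)(\ln2-\frac12)\ge1/6$. Her transplant probability is at most $kq=1/M$. The expected number of low transplants is consequently at most $6\Gamma/M$.

Adding the three bounds and using (7) gives

$$N\le qLn+\frac{10\Gamma}{M}\le\Big(1+\frac{20}{M}\Big)qLn+\frac{10N}{\ln\Lambda}+C,$$

where $C$ does not depend on $n$ or the policy. Each transplant yields at most $1+1/M$. Thus

$$\frac{W_L}{W^*}\le\frac{(1+1/M)(1+20/M)}{1-10/\ln\Lambda}\cdot\frac Lk,$$

and $k=(1+o(1))\Lambda/\ln\Lambda$. □

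### Proof of Theorem 2

**Part (a).** Delete zero-reward kidneys from a domain, and represent the remainder by $Q\ge a$ on $[0,\pi)$. Starting from $y_0=0$, put

$$v_j=Q(y_{j-1}),\qquad S_j=\rho v_j+y_{j-1}(v_j-v_{j-1}).$$

Let $y_j$ be the largest $y\le\pi$ with $\int_{y_{j-1}}^y(Q-v_j)\le S_j$. The bands $[y_{j-1},y_j)$ satisfy (4).

For a nonfinal band, write $q_j=y_j-y_{j-1}$ and $g_j=v_{j+1}-v_j$. Then $S_j\le q_jg_j$ and $S_{j+1}\ge y_jg_j$. It follows that

$$y_jS_{j+1}\ge S_j\,y_j^2/q_j\ge4y_{j-1}S_j,\qquad y_1S_2\ge q_1^2g_1\ge(\rho a)^2/B.$$

For every nonfinal band $j\ge2$, therefore,

$$4^{j-2}(\rho a)^2/B\le y_{j-1}S_j\le y_{j-1}q_jB\le B/4.$$

This gives $j\le1+\log_2(HB/a)$. The construction covers the domain with $J\le2+\log_2(HB/a)\le L$ bands.

Since $L\ge J$, every token has a holder until the list runs short, and the initial randomization is unnecessary. Start with the $j$th candidate on rung $j$. The ladder policy preserves this correspondence, and Proposition 2 gives the domain's full reward.

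**Part (b).** Set

$$k=\lfloor\log_2H-4\log_2\log_2H-5\rfloor,\qquad c=2+1/k.$$

Kidney $j=1,\dots,k$ has reward $a_j=1+j/k$ and probability $q_j=c^{j-k}/(8k)$. The phantom has probability $p_0\ge1/2$. Since $H\ge32k^42^k$ and $c^k\le2^k\sqrt e$,

$$2k\rho<q_1/(2k^2).\tag{8}$$

The stated bound on $L$ implies $L<k$. We show that, for large $n$, every incentive compatible policy discards more than $\rho n/4$ real kidneys in expectation. This implies $W_L\le W^*-\rho/4$.

Suppose that some policy does not. Append $L$ dummy candidates who never receive offers, so that there are always $L$ active candidates.

*Step 1: extremal records.* Let $I_t$ indicate the discard of a real kidney in period $t$. Define

$$D(h_n)=2k+1,\qquad(1+\rho)D(h_{t-1})=E[2I_t+D(h_t)\mid h_{t-1}].$$

For $0\le\ell\le L$, let $\Phi_\ell(h)$ be $D(h)$ plus the sum of the $\ell$ smallest values of active candidates. Let $b_\ell$ be the infimum of $\Phi_\ell$ over all records. Put

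$$\beta_0=0,\qquad\beta_\ell=b_\ell-b_{\ell-1}\in[0,2]\quad(1\le\ell\le L),\qquad\beta_{L+1}=\infty.$$

Summing the recursion for $D$ gives $n\rho b_0\le2E\sum_tI_t+2k+1$. Thus $b_0\le1$ for large $n$, and $b_\ell\le2k-1$.

Fix $\ell$, and choose a record $h$ with $\Phi_\ell(h)\le b_\ell+1-\delta$. It is not terminal, because terminal records have $\Phi_\ell=2k+1$. Let $\mathcal S$ consist of the $\ell$ active candidates with the smallest values at $h$. For the following period $t$, put

$$Y=2I_t+D(h_t)+\sum_{s\in\mathcal S}Z_s.$$

Then $E[Y\mid h]=(1+\rho)\Phi_\ell(h)\le b_\ell+2k\rho$.

Write $E[Y\mid h,X_t=\varnothing]=b_\ell+\eta$, where $\eta\ge0$. By the definition of $b_{\ell+1}$, each active candidate outside $\mathcal S$ has $u\ge\beta_{\ell+1}-\eta$. If kidney $j$ arrives, there are three possibilities.

- It goes to a member of $\mathcal S$. Then $Y\ge a_j+b_{\ell-1}=b_\ell+a_j-\beta_\ell$.
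- It is discarded. Then $Y\ge b_\ell+2\ge b_\ell+a_j-\beta_\ell$.
- It goes to another candidate. Then $Y\ge b_\ell$, and (2) requires $a_j\ge\beta_{\ell+1}-\eta$.

Taking expectations yields

$$2k\rho\ \ge\ p_0\eta+\sum_{j:\,a_j<\beta_{\ell+1}-\eta}q_j(a_j-\beta_\ell)^+-\Sigma,\qquad\Sigma=\sum_jq_j(\beta_\ell-a_j)^+.\tag{9}$$

*Step 2: induction on $\ell$.* Put $\tau=1/(4k^2)$ and $a_0=1$. We prove that $\beta_\ell\le a_\ell+\tau$ for $0\le\ell\le L+1$. This is clear for $\ell=0$. Suppose that it holds for some $\ell\le L$. Summing geometric series, and using $k\ge2$, gives

$$\Sigma\le q_{\ell+1}\left(\frac1{k(c-1)^2}+\frac{\tau}{c-1}\right)\le q_{\ell+1}\left(\frac1k-\frac1{k^2}+\tau\right).$$

If $a_{\ell+1}<\beta_{\ell+1}-\eta$, then (9) implies

$$2k\rho\ge q_{\ell+1}(1/k-\tau)-\Sigma\ge q_{\ell+1}/(2k^2),$$

contradicting (8). Hence $\beta_{\ell+1}\le a_{\ell+1}+\eta$.

Moreover, (8) and (9) give $p_0\eta\le2k\rho+\Sigma\le q_{\ell+1}/k$. Since $p_0\ge1/2$ and $q_{\ell+1}\le1/(8k)$, we have $\eta\le\tau$. This completes the induction, and its last step contradicts $\beta_{L+1}=\infty$. □

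### Proof of Proposition 3

Thin the domain by lottery until its reward density equals $f_-$. This retains at least a fraction $f_-/f_+$ of its reward. After rescaling, a kidney in the thinned domain arrives with probability $p$, and its reward is uniform on $[a,a+1]$ for some $a\ge0$.

Number the periods since the current candidate became head of the line by $s=0,1,\dots$. Put

$$c=4/p,\qquad z_s=\frac{2}{p(s+c)}\le\frac12.$$

In period $s$, offer her exactly the kidneys with rewards in $[a+z_s,\,a+2z_s]$.

For $s\ge1$, we have $z_s+pz_s^2/2\le z_{s-1}$. If her value at the end of period $s$ is at most $a+z_s$, then its value one period earlier is at most $a+z_s+pz_s^2/2\le a+z_{s-1}$. Backward induction from the horizon proves (2) for every $\delta$.

With an infinite horizon, let $T$ be the number of periods that she spends at the head. Her transplant probability in period $s$, given that she is still waiting, is $2/(s+c)$. Thus

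$$P(T>s)=\frac{(c-2)(c-1)}{(s+c-2)(s+c-1)},\qquad E[T]=c-1<4/p.$$

Her expected reward exceeds $a$ by

$$\sum_{s\ge0}P(T>s)\,\frac32pz_s^2\ \ge\ \frac6p\sum_{s\ge0}\frac{(c-2)(c-1)}{(s+c-2)(s+c-1)(s+c)(s+c+1)}=\frac{2}{pc}=\frac12.$$

By the renewal reward theorem, the long-run reward is at least $p(a+\frac12)/4$. This is one quarter of the thinned domain's reward. As in Proposition 2, the finite list costs only $O(\sqrt n)$ in total. □
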